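# Deterministic Low Out-Degree Orientation with Sublogarithmic Worst-Case Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic orientation problem, edges are inserted into and deleted from an $n$-vertex graph whose arboricity never exceeds a known bound $c$. Every edge must be kept directed so that out-degrees are small and few edges are flipped. Recent work has brought the amortized number of flips far below $\log n$. In the worst case, the best deterministic bound for constant out-degree has remained $O(\log n)$ flips, even on forests.

We give a deterministic online algorithm that maintains an $O(c)$-orientation with
$$2^{O(\sqrt{\log\log n\,\log\log\log n})}=(\log n)^{o(1)}$$
flips in every update. This is a bound on recourse. The update time is polynomial, and is $n^{o(1)}$ when $c$ is polylogarithmic.

We obtain polylogarithmic worst-case time in two settings. On fully dynamic forests, we maintain out-degree $18$ with $2^{O(\sqrt{\log\log n})}$ flips and $O(\log^2 n)$ time per update. For polylogarithmic $c$ and any fixed $\epsilon>0$, we maintain out-degree $O(c\log^\epsilon n)$ with $O(\log^\epsilon n)$ flips.

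The counter games behind earlier worst-case algorithms use $\Theta(\log n)$ levels and pay an out-edge per level. We use sparsity to store all the levels in one spare out-edge per vertex.

## 1 Introduction

An orientation of a graph is an *$x$-orientation* if no vertex has more than $x$ out-edges. A graph of arboricity $c$ has a $c$-orientation, and this is optimal up to an additive one. In the dynamic problem, an $O(c)$-orientation must be maintained under edge updates. The *recourse* of an update is the number of edges it flips.

Brodal and Fagerberg [5] introduced the problem and achieved $O(\log n)$ amortized flips. Hiken and Wein [12] recently improved the dependence on $n$ to $\log\log n$. Dhulipala [7] removed their dependence on $c$, and Domingues, Erman, Nguyen and Solomon [9] reached any fixed iterate $\log^{(i)}n$ of the logarithm. For constant out-degree, $\Omega(2^{\log^* n})$ amortized flips are necessary [15].

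The worst-case picture is much less complete. Flipping a shortest path to a vertex of small out-degree gives an $O(c)$-orientation with $O(\log n)$ flips, although finding the path may take a search of the whole graph [5]. Kopelowitz et al. [13] and Berglin and Brodal [3] gave fast algorithms with out-degree $O(c+\log n)$. The new offline bounds speed up the latter algorithm, but its additive $\log n$ remains [9]. That term can be removed by making $\log n$ copies of every edge [6], which also multiplies the number of updates by $\log n$.

Randomization helps on special graphs. Bender et al. [2] maintain out-degree 3 with $O(\log\log n)$ flips per update with high probability, on forests under insertions only. See [10] for random walks on fully dynamic forests and outerplanar graphs. To our knowledge, no deterministic online algorithm was known to achieve constant out-degree with $o(\log n)$ worst-case flips, even on forests under insertions only.

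Our starting point is the work of Blelloch, Brady, Dhulipala, Fineman, Gowda and Hutton [4]. They parallelize the algorithm of Berglin and Brodal and trace its additive $\log n$ to a batch counter game. They note that the game ignores the density constraint, and ask whether using this constraint could give out-degree $O(c)$. They also ask whether more can be done on very sparse graphs, pointing to [2].

We address both questions as they concern recourse. We keep a game with $O(\log n)$ levels, but use sparsity to spread its levels over different vertices. This removes the additive $\log n$ and brings the worst-case number of flips down to $(\log n)^{o(1)}$. Table 1 summarizes the results, which are stated in Section 2. Our algorithms are sequential, and they do not improve the best known update times.

| Max out-degree | Flips | Time | Restrictions | Citation |
|---|---|---|---|---|
| $O(c)$ | $O(\log n)$ | $\mathrm{poly}(n)$ | | [5] |
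| $O(c+\log n)$ | $O(\log n)$ | $O(\log n)$ | | [3] |
| $O(c+\log n)$ | $O(\min\{c,\log n\}+\log^{(i)}n)$ | same as flips | fixed $i$ | [9] |
| $O(c)$ | $O(\log^2 n)$ | $O(\log^2 n)$ | | [3, 4, 6] |
| $3$ | $O(\log\log n)$ whp | $O(\log n\log\log n)$ | randomized, forests, insertions only | [2] |
| $O(c)$ | $(\log n)^{o(1)}$ | $\mathrm{poly}(n)$ | | Thm 2.1 |
| $18$ | $2^{O(\sqrt{\log\log n})}$ | $O(\log^2 n)$ | forests | Thm 2.2 |
| $O(c\log^\epsilon n)$ | $O(\log^\epsilon n)$ | $(c\log n)^{O_\epsilon(1)}$ | fixed $\epsilon$ | Thm 2.3 |

*Table 1: Worst-case bounds per update.*

## 2 Technical Overview

**The counter game.** The algorithm of Berglin and Brodal keeps the out-edges of each vertex in a queue. It repeatedly flips the oldest out-edge of a vertex of maximum out-degree. The analyses in [3, 4] use a counter game, related to the cup game of Dietz and Sleator [8]. The weight above a threshold halves each time the threshold rises by a fixed amount, so only $O(\log n)$ levels are ever reached. Each level costs at least one out-edge.

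**Separating levels from out-degrees.** Fix $D=\Theta(c)$, and call each unit of out-degree above $D$ a *token*. We treat the level of a token as a label, unrelated to how many tokens share its vertex. Flipping a directed path moves a token. In a sparse graph, a short path leads either to a vertex that can absorb the token or to any of a great many other vertices. There is therefore room to put tokens of different levels on different vertices. Bender et al. [2] exploit similar room by a random walk to a spare slot.

**Why is this hard deterministically?** The adversary sees where the tokens are. By inserting edges, it can assemble a large region in which every spare slot is taken. One defense is to keep the tokens of each level far apart, evicting a token whenever an insertion brings two of them close together. But one insertion may then evict a token of every level, which costs $\log n$ flips again.

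**Our algorithm.** We write levels with $t$ digits in base $K\approx(\log n)^{1/t}$. Tokens whose levels share their first $j$ digits are placed more than $r_j$ apart, where the radii $r_j$ grow geometrically, in the manner of multiscale sparsity arguments [11]. To place a token of level $h$, we only need separation within the $Kt$ groups obtained by extending a prefix of $h$ by one digit. An insertion therefore evicts only $O(Kt)$ tokens.

The separation of the other groups may be damaged, and it is needed again when the game returns to lower levels. We therefore give levels to edges as well. An edge descends one level at a time, and each descent repairs the groups that have just become relevant. Balancing $K$ against $r_t$ gives the following bounds.

In all three theorems, the graph is simple, has $n$ vertices and starts empty. Its arboricity never exceeds a given integer $c$. The algorithms are deterministic and online, and all bounds hold for every update.

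**Theorem 2.1.** *An $O(c)$-orientation can be maintained with $2^{O(\sqrt{\log\log n\,\log\log\log n})}$ flips per update. If $c\ge\log n$, then $O(\log\log n)$ flips suffice. The update time is polynomial in $n$, and is $n^{o(1)}$ if $c\le\log^{O(1)}n$.*

**Theorem 2.2.** *An $18$-orientation of a fully dynamic forest can be maintained with $2^{O(\sqrt{\log\log n})}$ flips and $O(\log^2 n)$ time per update, after $O(n\log n)$ initialization time.*

**Theorem 2.3.** *Fix $\epsilon\in(0,1]$. With $O(\log^\epsilon n)$ flips per update, one can maintain either*

1. *an $O(c)$-orientation in $(c\log n)^{(\log\log n)^{O(1/\epsilon)}}$ time per update, or*
2. *an $O(c\log^\epsilon n)$-orientation in $(c\log n)^{O_\epsilon(1)}$ time per update.*

**Our analysis.** A token that cannot descend a level walks along oldest out-edges. Sparsity shows that the vertices where a descent fails are few compared with the tokens that obstruct it. Applying the amortized bound to the subgraph on these vertices then limits the number of walking steps. An exponential potential turns this into an $O(\log n)$ bound on the levels.

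Sections 4 and 5 give this argument for an abstract *storage rule*. Section 6 uses a simple rule to reduce the maximum degree of the graph. Sections 7 and 8 give the rules based on separation.

## 3 Preliminaries

Logarithms are base 2 unless indicated, and $1\le c\le n$. We assume that $n$ exceeds a sufficiently large constant, which may depend on $\epsilon$ in Theorem 2.3. For smaller $n$, recompute the orientation after each update. Out-degree bounds are required at the end of each update.

*Distance* always ignores directions. We write $\mathrm{Out}(v,m)$ for the set of vertices reachable from $v$ by a directed path of at most $m$ edges. Every vertex set $S$ spans at most $c|S|$ edges. We use the following amortized bound, in the analysis only.

**Lemma 3.1** (Dhulipala [7, Proposition 3]). *There is $\sigma=O(\log\log n)$, with $\sigma\ge1$, such that the following holds. Every sequence of $T$ updates to an initially empty simple $n$-vertex graph that keeps the arboricity at most $c$ admits a sequence of $4c$-orientations with at most $\sigma T$ flips in total.*

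### 3.1 Tokens

Fix an integer $\gamma\ge8$ and let $D=2\gamma c$. A vertex $v$ is *full* if $d^+(v)\ge D$. It carries $\max\{d^+(v)-D,0\}$ *tokens*.

To *move* a token along a simple directed path, we flip all edges of the path. The first vertex loses the token, and interior out-degrees do not change. The last vertex receives the token if it was full. Otherwise the token disappears. Paths of length zero are allowed.

The next lemma is the ball-growing argument of [5], applied as in [7] to all edges present during a period.

**Lemma 3.2.** *Consider a period containing $U$ updates, an integer $m\ge0$, and a vertex set $Y$. For each $y\in Y$, fix a moment of the period at which all vertices of $\mathrm{Out}(y,m)$ are full. Let $X$ be the union of these sets, each taken at its own moment. Then*
$$c|Y|\le\gamma^{-m}c|X|+U.$$
*In particular, if all vertices of $\mathrm{Out}(y,m)$ are full, then $|\mathrm{Out}(y,m)|\ge\gamma^m$.*

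*Proof.* Let $X_i$ be the union of the sets $\mathrm{Out}(y,i)$ at the chosen moments. For $i<m$, each vertex of $X_i$ has, at some moment, $D$ out-edges inside $X_{i+1}$. This counts each pair of vertices at most twice. At most $c|X_{i+1}|+U$ pairs inside $X_{i+1}$ are ever edges during the period. Hence $\gamma c|X_i|\le c|X_{i+1}|+U$, and iterating proves the inequality. For the last claim, take $|Y|=1$ and $U=0$. ∎

### 3.2 Queues

Each vertex keeps its out-edges in a queue. A new out-edge joins at the back, and edges may leave from any position. The following lemma combines the good and bad edges of [5] with the front/back accounting of [3, 4]. It is localized to a vertex set and allows arbitrary additional flips.

**Lemma 3.3.** *Consider a period containing $U$ updates, and a vertex set $Y$. Divide the flips of the period into $\phi$ regular flips and $\psi$ others. Suppose that each regular flip reverses the first edge in the queue of a full vertex, and that this edge has both endpoints in $Y$. Then*
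$$\phi\le3\psi+24\sigma(c|Y|+U).$$

*Proof.* Form an update sequence that first inserts the initial edges of $G[Y]$ and then performs the updates of the period that lie inside $Y$. Lemma 3.1 gives a reference $4c$-orientation of $G[Y]$ throughout the period, with $f\le\sigma(c|Y|+U)$ flips. An edge of $G[Y]$ is *good* if it agrees with the reference, and *bad* otherwise.

Let $g$ be the number of regular flips of good edges. Each of the other $\phi-g$ regular flips removes a bad edge. Counting the initial bad edges and all ways to create one gives
$$\phi-g\le c|Y|+U+f+\psi+g.\tag{1}$$

To bound $g$, divide the regular flips at each $v\in Y$ into phases. A phase starts just before a regular flip at $v$ if no phase of $v$ is running. It ends when all edges then in the queue of $v$ have left. Every regular flip at $v$ during the phase removes one of these edges. At most $4c$ of them were good when the phase began. Any other can become good only through a reference flip during its stay in the queue.

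A completed phase accounts for at least $D\ge16c$ departures from a queue, each a flip or a deletion. Each vertex has at most one incomplete phase. Thus there are at most $|Y|+(\phi+\psi+U)/16c$ phases, and
$$g\le4c|Y|+(\phi+\psi+U)/4+f.$$
Substituting into (1) gives $\phi\le3\psi+18c|Y|+3U+6f$, which implies the claim. ∎

## 4 Worst-Case Algorithm

### 4.1 Storage rules

Let $R=\lceil10\log n\rceil$. Edges and tokens have *levels* in $\{0,\dots,R-1\}$. The *top level* is the largest level of any edge or token, or $0$ if there is none. A token is either *stored* or *loose*. Stored tokens do not move.

**Definition 4.1.** A *storage rule* with parameters $\kappa\ge0$ and $k\ge1$ consists of two procedures.

- $\mathrm{Evict}(e,h)$ is called just before the edge $e$ receives level $h$. It makes at most $\kappa$ stored tokens loose.
- $\mathrm{Settle}(x,h)$ is called on a loose token $x$, and only when all edges have level at most $h$. It may *fail* at the vertex of $x$, changing nothing. Otherwise it moves $x$ along at most $k$ edges, after which $x$ has disappeared or is stored with level $h$.

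When used in Algorithm 1, the procedures must satisfy two conditions.

- **(S1)** $\mathrm{Settle}(x,h)$ succeeds if at most $\kappa+1$ tokens are stored with level $h$. It also succeeds if the vertex of $x$ has an out-neighbor that is not full.
- **(S2)** Consider a period with $U$ updates and $P$ successful calls to Settle. Let $Y$ be the set of vertices at which some call $\mathrm{Settle}(x,h)$ fails during the period, where no token had level $h$ at the start of the period. Then $c|Y|\le4(P+U)$.

### 4.2 Algorithm

Let $A=(\kappa+2)k$ and $Z=C_0(\kappa+2)^2(k+\sigma)$, where $C_0$ is a sufficiently large absolute constant.

```
Algorithm 1: Worst-Case Algorithm

Update(e):
 1  ℓ ← top level
 2  if e is inserted:
        Evict(e, ℓ+1); add e in either direction with level ℓ+1
        (if its tail was full, a loose token appears there)
    else:
        remove e (if its tail had tokens, discard one)
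 3  for each loose token x: Settle(x, ℓ+1)
 4  while top level > 0 and the steps since line 3 cost less than Z:
        Step()

Step():
 5  ℓ ← top level
 6  if some edge e has level ℓ:                  // lowering step, cost A
        Evict(e, ℓ−1); give e level ℓ−1
        for each loose token x: Settle(x, ℓ+1)
 7  else:
        if no token is loose, make a token of level ℓ loose
        x ← the loose token; Settle(x, ℓ−1)      // on success: settling step, cost A
        if this call failed:                     // walking step, cost 1
            move x along the first edge in the queue of its vertex
```

An *operation* is either a step or an *update operation*, meaning lines 1–3. Its *height* is the top level just before it. A *round* is one call to Update.

Between operations, at most one token is loose. Such a token has just made a walking step, so it has the top level and no edge does. Lines 3 and 6 therefore settle at most $\kappa+2$ tokens into a previously unused level, and these calls succeed by (S1).

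Also by (S1), a walking step ends at a full vertex. It keeps the token and its level, so it leaves the top level unchanged. Any other operation flips at most $A$ edges and raises the top level by at most one.

**Theorem 4.2.** *For any storage rule with $\kappa,k\le n$, Algorithm 1 uses only levels below $R$. It makes $O((\kappa+2)^2(k+\sigma))$ flips and steps per update, and leaves at most one token loose.*

The bounds on flips and steps follow from line 4. The bound on levels is proved next.

## 5 Analysis of Levels

We show that an operation of height at most $R-2$, preceded only by such operations, in fact has height at most $R-3$. Heights start at $0$ and rise by at most one, so this proves Theorem 4.2 by induction.

Fix such an operation. Let $I$ be the sequence of operations that ends with it and begins with the latest operation of height $0$. The first operation of $I$ is an update operation, and all others have positive height.

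Let $\beta=5/4$, and give an operation of height $\ell$ the *weight* $\beta^\ell$. Define the following total weights over $I$:

- $\widehat U$ for the update operations;
- $\widehat W$ for the walking steps;
- $\widehat N$ for all non-walking operations, including update operations.

**Lemma 5.1.** $\widehat N\le51(\kappa+1)\widehat U$.

*Proof.* Give a token of level $h\ge1$ potential $\beta^h$, and an edge of level $h\ge1$ potential $(7\kappa+1)\beta^h$. Level $0$ carries no potential. The total is zero at the start of $I$ and is never negative. Consider an operation of height $\ell$.

- An update operation adds at most $(8\kappa+3)\beta^{\ell+1}\le10(\kappa+1)\beta^\ell$.
- A lowering step removes at least $(7\kappa+1)\beta^\ell/5-\kappa\beta^{\ell+1}\ge\beta^\ell/5$.
- A settling step removes at least $\beta^\ell-\beta^{\ell-1}=\beta^\ell/5$.
- A walking step changes nothing.

Hence $(\widehat N-\widehat U)/5\le10(\kappa+1)\widehat U$. ∎

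**Lemma 5.2.** *Let $B=(\kappa+2)(k+\sigma)$. Then $\widehat W=O(B\widehat N+\sigma cn)$.*

*Proof.* Let $W_j$ and $N_j$ count the walking and non-walking operations of $I$ with height at least $j$. Apply Lemma 3.3 to $I$, with $Y$ the set of all vertices and every walking step regular. This gives
$$W_1=O(BN_0+\sigma cn).\tag{2}$$

Now fix $j\ge1$. Take a maximal run of consecutive operations of $I$ with height at least $j$, and extend it by the operation just before it. Call the result $J$. The added operation has height $j-1$ and raises the top level, so it is not a walking step.

Let $z\ge1$ be the number of non-walking operations in $J$. Let $w_=$ and $w_>$ count the walking steps of $J$ with height equal to $j$ and greater than $j$, respectively. Let $Y$ be the set of vertices from which the latter steps start.

No token has level $j$ or more at the start of $J$. Each step counted by $w_>$ follows a failed call to Settle with such a level. Since $J$ has at most $z$ updates and $(\kappa+2)z$ successful calls, (S2) gives
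$$c|Y|\le4(\kappa+3)z.$$

Call a step counted by $w_>$ regular if the next operation in $J$ is also a walking step. That next step moves the same token at the same height, so the edge flipped by a regular step has both endpoints in $Y$. All but at most $z+1$ of the $w_>$ steps are regular. The number of other flips in $J$ is at most $w_=+(z+1)+Az$. Lemma 3.3 now gives
$$w_>\le3w_=+O(Bz).$$

For fixed $j$, the sequences $J$ are disjoint, and all their operations have height at least $j-1$. Summing over them gives $W_{j+1}\le3(W_j-W_{j+1})+O(BN_{j-1})$, that is,
$$W_{j+1}\le\tfrac34W_j+O(BN_{j-1}).\tag{3}$$

Let $S=\sum_{j\ge1}\beta^jW_j$, so that $\widehat W\le S$. Note also that $\sum_{j\ge0}\beta^jN_j\le5\widehat N$. Multiply (3) by $\beta^{j+1}$, sum over $j\ge1$, and add $\beta$ times (2). We obtain
$$S\le\tfrac{15}{16}S+O(B\widehat N+\sigma cn).$$
Since $S$ is finite, the lemma follows. ∎

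**Lemma 5.3.** $\widehat U\le1+\beta(\widehat W+A\widehat N)/Z$.

*Proof.* Once a step of height $\ell$ begins, all edges have level at most $\ell$ for the rest of its round. A step raises a token only to one more than the level of an existing edge. The top level therefore stays at most $\ell+1$ for the rest of that round.

The first update operation of $I$ has weight $1$. Consider a later one, of height $\ell'\ge1$. The preceding round lies in $I$ and ended at a positive top level, so its steps cost at least $Z$. By the previous paragraph, each of them has height at least $\ell'-1$. The sum of cost times weight over those steps is thus at least $Z\beta^{\ell'-1}$. Over all steps of $I$, that sum is at most $\widehat W+A\widehat N$. ∎

*Proof of Theorem 4.2.* The constants in these lemmas do not depend on $C_0$. Together they give
$$\widehat U\le1+O\big((\kappa+2)B\,\widehat U+\sigma cn\big)/Z.$$
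Since $Z=C_0(\kappa+2)B$, a large enough $C_0$ yields $\widehat U=O(1+\sigma cn/Z)$. Lemmas 5.1 and 5.2 then give
$$\widehat N+\widehat W=O(Z+\sigma cn)=O(n^3).$$
The last operation of $I$ therefore has height at most $3\log_\beta n+O(1)\le9.4\log n+O(1)\le R-3$. ∎

## 6 Reducing the Maximum Degree

Our first storage rule keeps all stored tokens on one side of a bipartite graph.

**Lemma 6.1.** *Consider a dynamic bipartite graph of arboricity at most $c$, with fixed left and right sides. With $O(\log\log n)$ flips per update, we can keep left out-degrees at most $D+1$ and right out-degrees $O(D+\log n)$.*

*Proof.* Let $q=\max\{2,\lceil c/\log n\rceil\}$ and $m=\lceil\log_\gamma(2\log n)\rceil$. Take $\kappa=0$ and $k=m+1$, so that Evict does nothing.

For a token $x$ at $y$, $\mathrm{Settle}(x,h)$ searches $\mathrm{Out}(y,k)$. It looks for a vertex that is not full, or a right vertex storing fewer than $q$ tokens of level $h$. It moves $x$ there, and fails if there is no such vertex. Condition (S1) holds because $q\ge2$ and $\mathrm{Out}(y,1)$ contains a right vertex.

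For (S2), fix one relevant failure for each $y\in Y$. Let $X$ be the union of the sets $\mathrm{Out}(y,m)$ at those moments. Let $X'$ be the set of right vertices in the corresponding sets $\mathrm{Out}(y,m+1)$. Each vertex of $X'$ received $q$ stored tokens during the period, so $c|X'|\le cP/q\le P\log n$.

Let $L$ be the set of left vertices of $X$. Each had $D$ out-neighbors in $X'$ at some moment. Hence $D|L|\le c(|L|+|X'|)+U$, which gives $c|L|\le c|X'|+U$. It follows that $c|X|\le2P\log n+U$. Lemma 3.2 gives $c|Y|\le P+2U$.

Now apply Theorem 4.2. A left vertex stores no tokens, and a right vertex stores at most $qR=O(c+\log n)$. ∎

The next reduction keeps an edge for later treatment only if both endpoints accept it, as in Solomon's bounded-degree sparsifiers [14].

**Lemma 6.2.** *We can maintain a subgraph $H\subseteq G$ of maximum degree at most $\Lambda=O(D+\log n)$, together with a $(D+1)$-orientation of the remaining edges. Each update of $G$ changes the direction, or the membership in $H$, of $O(\log\log n)$ edges.*

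*Proof.* Form a bipartite graph with vertices $v^L,v^R$ for each vertex $v$, and edges $u^Lv^R,v^Lu^R$ for each edge $uv$. This construction turns a forest into a forest, so the arboricity stays at most $c$. Maintain its orientation by Lemma 6.1, with $2n$ in place of $n$.

Direct $uv$ out of $u$ if $u^L\to v^R$, and out of $v$ if $v^L\to u^R$. If both hold, break the tie by vertex index. Each vertex receives at most $D+1$ out-edges in this way.

If neither holds, put $uv$ in $H$. Its two copies are then out-edges of $u^R$ and $v^R$, so $\deg_H(v)\le d^+(v^R)$. Each flip in the bipartite graph affects one edge of $G$. ∎

## 7 Separated Storage

We now build rules that store at most one token per vertex. Here $H$ denotes the graph on which Algorithm 1 runs. It will be either the subgraph from Lemma 6.2 or a forest.

### 7.1 Blocks and evictions

Fix an integer $t\ge1$, and let $K=\lceil R^{1/t}\rceil$ and $\kappa=2Kt$. Write the integers in $[0,K^t)$ with $t$ digits in base $K$. A *block of depth $j$* is an interval consisting of all such integers with given first $j$ digits. A block of depth $j<t$ has $K$ children, and a block of depth $t$ is a single level. A *token of $Q$* is a stored token whose level lies in the block $Q$.

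For a block $Q$ with parent $Q'$, let $H_Q$ be the subgraph formed by the edges of level at most $\max Q'$. Given radii $0=r_0<r_1<\dots<r_t$, chosen below, we maintain two invariants.

- **(I1)** No vertex stores two tokens.
- **(I2)** For every block $Q$ of depth $j\ge1$, any two tokens of $Q$ are at distance greater than $r_j$ in $H_Q$.

For a level $h$, let $Q_j(h)$ be the block of depth $j$ containing $h$. A vertex is *admissible for $h$* if, for each $0\le j\le t$, its distance in $H$ from every token of $Q_j(h)$ exceeds $r_j$.

Tokens will be stored only at admissible vertices, which preserves both invariants. Flips, edge deletions and removals of stored tokens also preserve them. It remains to handle an edge entering some $H_Q$.

Define $\mathrm{Evict}(e,h)$ as follows. For each block $Q$ such that $e$ is about to enter $H_Q$, let $j$ be its depth. Make loose every token of $Q$ that is within distance $r_j/2$ of an endpoint of $e$ in the current $H_Q$.

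**Lemma 7.1.** *This procedure evicts at most $\kappa$ tokens, and (I2) holds after $e$ receives level $h$.*

*Proof.* By (I2), each block loses at most one token per endpoint of $e$. Afterwards, a path through $e$ between two remaining tokens of $Q$ has length greater than $r_j$. This proves (I2).

Suppose $Q$ loses a token, and let $Q'$ be its parent. If $e$ is being lowered from $h+1$, then $\max Q'=h$. If $e$ is being inserted, then $\max Q'\ge h$, while the evicted token has level below $h$. In both cases the interval $Q'$ contains $h$. There are $t$ such parents, and so at most $Kt$ such blocks $Q$. ∎

### 7.2 Finding an admissible vertex

**Definition 7.2.** For integers $a,b\ge1$, an oriented graph has the *$(a,b)$-escape property* if the following holds. For every vertex $v$, integer $\rho\ge0$ and set $X$ of at most $\kappa+1$ vertices, $\mathrm{Out}(v,a\rho+b)$ contains a vertex that is not full or is at distance greater than $\rho$ from $X$.

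Given $a$ and $b$, define
$$r_0=0,\qquad s_j=2ar_j+b,\qquad r_{j+1}=2(s_j+2r_j),\qquad k=s_t+a+r_t.$$
Since $r_j+s_j\le r_{j+1}\le8ar_j+2b$, we have
$$s_0+\dots+s_{j-1}\le r_j\le b(8a)^j,\qquad k\le b(8a)^{t+1}.\tag{4}$$

The next lemma says that only tokens of level $h$ can prevent the storage of another token of level $h$.

**Lemma 7.3.** *Suppose that $H$ has the $(a,b)$-escape property and that all edges have level at most $h$. If no stored token of level $h$ is within distance $2r_t$ of $v$, then $\mathrm{Out}(v,r_t)$ contains a vertex that is not full or is admissible for $h$.*

*Proof.* We construct vertices $v_t=v,v_{t-1},\dots,v_0$ such that $v_j$ is at distance greater than $2r_j$ from all tokens of $Q_j(h)$. This holds for $v_t$ by assumption.

Given $v_{j+1}$, let $X_j$ be the positions of the tokens of $Q_j(h)$ within distance $s_j+2r_j=r_{j+1}/2$ of it. For every child $Q$ of $Q_j(h)$ we have $H_Q=H$, because $\max Q_j(h)\ge h$. By (I2), each child contributes at most one token to $X_j$. Hence $|X_j|\le K$.

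Apply the escape property to $v_{j+1}$ and $X_j$ with $\rho=2r_j$, obtaining $v_j\in\mathrm{Out}(v_{j+1},s_j)$. If $v_j$ is not full, stop. Otherwise it is at distance greater than $2r_j$ from $X_j$. The triangle inequality gives the same bound for the other tokens of $Q_j(h)$.

By (4), all constructed vertices lie in $\mathrm{Out}(v,r_t)$. If the construction reaches $v_0$, then $v_0$ is within distance $r_j$ of $v_j$ for every $j$. It is therefore at distance greater than $r_j$ from all tokens of $Q_j(h)$, and so is admissible. ∎

### 7.3 Graphs of bounded degree

Suppose $H$ always has maximum degree at most $\Lambda$, where $\Lambda\ge D$. Set
$$a=\lceil\log_\gamma\Lambda\rceil,\qquad b=\lceil\log_\gamma((\kappa+2)\Lambda)\rceil.$$
A ball of radius $\rho$ has at most $\Lambda^{\rho+1}$ vertices. By Lemma 3.2, a set $\mathrm{Out}(v,a\rho+b)$ of full vertices has size at least $(\kappa+2)\Lambda^{\rho+1}$. Thus $H$ has the $(a,b)$-escape property.

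For a token $x$ at $y$, let $\mathrm{Settle}(x,h)$ search $\mathrm{Out}(y,k)$ for a vertex that is not full or is admissible for $h$. It moves $x$ there, and fails if there is none.

**Lemma 7.4.** *These procedures form a storage rule with parameters $\kappa$ and $k$.*

*Proof.* Let $m=s_t+a$. Then $k=m+r_t$ and $\gamma^m\ge(\kappa+2)\Lambda^{2r_t+2}$.

Suppose $\mathrm{Settle}(x,h)$ fails at $y$. All vertices of $\mathrm{Out}(y,m)$ are full, so there are at least $\gamma^m$ of them. By Lemma 7.3, each is within distance $2r_t$ of a stored token of level $h$. This requires more than $\kappa+1$ such tokens, which proves (S1).

For (S2), fix one relevant failure for each $y\in Y$, and let $X$ be the union of the sets $\mathrm{Out}(y,m)$ at those moments. Each $v\in X$ was at some moment joined by a path of at most $2r_t$ edges to a token stored during the period.

Among the storing of that token and the insertions of the edges of that path, take the latest event. It lies in the period, and the whole path is present immediately after it. At that moment, $v$ is within distance $2r_t$ of the stored token, or of both endpoints of the inserted edge.

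Each of the at most $P+U$ events accounts for at most $\Lambda^{2r_t+1}$ vertices in this way. Since $c\le\Lambda$, we get $c|X|\le\gamma^m(P+U)$. Lemma 3.2 gives $c|Y|\le P+2U$. ∎

### 7.4 Tradeoffs

**Theorem 7.5.** *Let $8\le\gamma\le\log n$ and $1\le t\le\sqrt{\log\log n}$ be integers, and let $\mu=\log\log n/\log\gamma$. For an absolute constant $C$, an $O(\gamma c)$-orientation can be maintained deterministically with at most*
$$(\log n)^{2/t}(C\mu)^{t+2}(\log\log n)^2$$
*flips per update. If $c\ge\log n$, the number of flips is $O(\log\log n)$. The update time is polynomial in $n$, and is also at most $(c\log n)^{(C\mu)^{t+2}}$.*

*Proof.* Maintain the subgraph $H$ of Lemma 6.2. If $c\ge\log n$, then $\Lambda=O(\gamma c)$, and it suffices to direct the edges of $H$ by vertex index.

Otherwise $\Lambda=O(\gamma\log n)$. Run a second instance of Algorithm 1 on $H$, with the rule of Lemma 7.4. After each update of $G$, pass it the deletions from $H$ first and then the insertions. Every intermediate graph then has degree at most $\Lambda$ and arboricity at most $c$. By (I1), this instance maintains out-degree at most $D+2$. The total out-degree is at most $2D+3$.

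Here $\kappa=O(t(\log n)^{1/t})$ and $a,b=O(\mu)$. By (4), $k\le(O(\mu))^{t+2}$, so $\kappa,k\le n$. Each of the $O(\log\log n)$ updates of $H$ costs $O(\kappa^2(k+\sigma))$ flips by Theorem 4.2. This gives the stated bound, with the factor $t^2$ absorbed into $C^{t+2}$.

For the running time, keep the edges and tokens of each level in a list. A call to Settle in Lemma 6.1 is a search of depth $O(\mu)$ with out-degrees $O(\Lambda)$. A call to Evict or Settle in the second instance inspects only vertices within distance $k+r_t$ of its argument. Each call takes time polynomial in $\log n$ and the number of vertices inspected. Both time bounds follow, since $\Lambda\le(c\log n)^{O(1)}$. ∎

*Proof of Theorem 2.1.* Take $\gamma=8$ and $t=\lceil\sqrt{\log\log n/\log\log\log n}\,\rceil$. Both $(\log n)^{2/t}$ and $(C\mu)^{t+2}$ are $2^{O(\sqrt{\log\log n\,\log\log\log n})}$. For polylogarithmic $c$, the time is $2^{(\log n)^{o(1)}}=n^{o(1)}$. ∎

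*Proof of Theorem 2.3.* Take $t=\lceil3/\epsilon\rceil$. For the first part, take $\gamma=8$. For the second, take $\gamma=\lfloor\log^\epsilon n\rfloor$, so that $\mu=O(1/\epsilon)$. ∎

## 8 Forests

On forests we need neither the degree reduction nor an exhaustive search. Let $c=1$ and $\gamma=8$, so $D=16$. Run Algorithm 1 on the forest itself, with the invariants and the Evict procedure of Section 7.1.

The *far side* of an edge $u\to v$ is the component containing $v$ after that edge is removed. Every directed walk in an oriented forest is a simple path.

**Lemma 8.1.** *An oriented forest has the $(1,b)$-escape property for $b=\lceil\log(\kappa+2)\rceil$.*

*Proof.* Walk from $v$ for $\rho+b$ steps, stopping early at any vertex that is not full. At each step, compare two out-edges and follow one whose far side contains no more vertices of $X$ than the other.

The two far sides are disjoint and lie within the far side of the previous edge, if there is one. The number of vertices of $X$ ahead therefore at least halves at each step. After $b$ steps there are none, and each further step increases the distance from $X$ by one. ∎

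Use the radii of Section 7.2 with $a=1$. For a token $x$ at $y$, $\mathrm{Settle}(x,h)$ does the following.

1. If $y$ has an out-neighbor that is not full, move $x$ there and stop.
2. Find an out-edge $y\to z$ whose far side has at most $\kappa+1$ stored tokens of level $h$. Fail if there is none.
3. From $z$, follow the walk of Lemma 8.1 away from these tokens, with $\rho=2r_t$.
4. Continue with the construction of Lemma 7.3, using Lemma 8.1 for each escape. Move $x$ to the final vertex.

If steps 3 or 4 meet a vertex that is not full, move $x$ there instead.

**Lemma 8.2.** *These procedures form a storage rule with parameters $\kappa$ and $k$.*

*Proof.* A completed walk in step 3 ends at distance greater than $2r_t$ from the chosen tokens. It also ends at distance greater than $2r_t$ from every vertex outside the far side of $y\to z$. Thus Lemma 7.3 applies in step 4. The whole path has at most $1+s_t+r_t=k$ edges. Condition (S1) is immediate from steps 1 and 2.

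For (S2), let $F$ be the forest at the start of the period. Call a vertex a *terminal* if, during the period, it receives a stored token or is an endpoint of an inserted edge. There are at most $P+2U$ terminals.

Suppose $y\in Y$ is not a terminal. When the call failed, three different out-edges of $y$ began paths to terminals. Cut each path at its first terminal. None of the remaining edges was inserted during the period, so all three paths lie in $F$.

Thus $y$ has degree at least three in the union of all paths of $F$ between terminals. This union is a forest whose leaves are terminals, so it has at most $P+2U$ vertices of degree at least three. Hence $|Y|\le2(P+2U)$. ∎

*Proof of Theorem 2.2.* Take $t=\lceil\sqrt{\log\log n}\,\rceil$. Then $\kappa$ and $k\le b\,8^{t+1}$ are both $2^{O(\sqrt{\log\log n})}$. Theorem 4.2 gives the bound on flips. By (I1), the out-degree is at most $D+2=18$.

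For the running time we use top trees [1]. They support link, cut, connectivity and distance queries, marking and unmarking vertices, and finding a nearest marked vertex, each in $O(\log n)$ worst-case time.

For each block $Q$ of positive depth that contains a level below $R$, keep $H_Q$ in such a structure, with the tokens of $Q$ marked. There are $O(\log n)$ such blocks. Inserting or deleting an edge in all relevant structures takes $O(\log^2 n)$ time. Lowering an edge affects at most $Kt$ structures, and storing or releasing a token affects $t$.

Evictions and the sets $X_j$ of Lemma 7.3 are found by nearest-marked-vertex queries. During $\mathrm{Settle}(x,h)$, the structure of the block $\{h\}$ holds the entire forest. To test an edge in step 2, cut it there, find and unmark up to $\kappa+2$ tokens on its far side, and undo these changes. Each escape step uses distance queries to locate at most $\kappa+1$ known vertices relative to two edges.

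Every call therefore uses $\mathrm{poly}(\kappa,k)$ top tree operations. All work other than the edge insertion or deletion takes $(\log n)^{1+o(1)}$ time per update. ∎

## 9 Conclusion

We have shown that $(\log n)^{o(1)}$ worst-case flips suffice to maintain an $O(c)$-orientation deterministically. Three questions remain open.

1. What is the optimal worst-case recourse? For constant out-degree, the lower bound is $\Omega(2^{\log^* n})$ [15]. Our bound comes from balancing $(\log n)^{1/t}$ evictions against radii exponential in $t$, so reaching $\mathrm{poly}(\log\log n)$ seems to need a different storage rule.
2. Can out-degree $O(c)$ and $(\log n)^{o(1)}$ worst-case flips be combined with polylogarithmic time beyond forests?
3. Is there a batch-dynamic version with polylogarithmic depth? It would need an analogue of the skylines of [4] that settles many tokens at once while keeping them separated.

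## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Transactions on Algorithms* 1(2), 2005.

[2] M. A. Bender, T. Kopelowitz, W. Kuszmaul, E. Porat, and C. Stein. Incremental edge orientation in forests. ESA 2021.

[3] E. Berglin and G. S. Brodal. A simple greedy algorithm for dynamic graph orientation. *Algorithmica* 82(2), 2020.

[4] G. E. Blelloch, A. C. Brady, L. Dhulipala, J. T. Fineman, K. N. Gowda, and C. Hutton. Faster parallel batch-dynamic algorithms for low out-degree orientation. arXiv:2602.17811, 2026.

[5] G. S. Brodal and R. Fagerberg. Dynamic representations of sparse graphs. WADS 1999.

[6] C. Chekuri, A. B. Christiansen, J. Holm, I. van der Hoog, K. Quanrud, E. Rotenberg, and C. Schwiegelshohn. Adaptive out-orientations with applications. SODA 2024.

[7] L. Dhulipala. Dynamic graph orientation in $O(\log\log n)$ amortized time. arXiv:2612.09982, 2026.

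[8] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. STOC 1987.

[9] G. M. Domingues, D. Erman, M. H. Nguyen, and S. Solomon. Dynamic edge orientation in iterated logarithmic time. arXiv:2612.13679, 2026.

[10] G. M. Domingues, M. H. Nguyen, and S. Solomon. Dynamic edge orientation via random walks: from trees to outerplanar graphs and beyond. arXiv:2608.24776, 2026.

[11] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences* 32(1), 1986.

[12] S. Hiken and N. Wein. Dynamic edge orientation on low-arboricity graphs: breaking the $\log n$ barrier. arXiv:2611.10161, 2026.

[13] T. Kopelowitz, R. Krauthgamer, E. Porat, and S. Solomon. Orienting fully dynamic graphs with worst-case time bounds. ICALP 2014.

[14] S. Solomon. Local algorithms for bounded degree sparsifiers in sparse graphs. ITCS 2018.

[15] Superconstant recourse lower bounds for dynamic edge orientation. arXiv:2612.27990, 2026.
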